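# Smooth Functions of Conditional Moments on Closed Manifolds: Minimax Rates and the Curvature of Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative regression function is a ratio of two conditional moments, and its known rate on a manifold rests on the smoothness of both. We ask when the smoothness of the target alone sets the rate. Let $X$ take values in a closed Riemannian manifold of dimension $d$, and let $r(p)=\Phi(\mathbb E[W\mid X=p])$, where $W$ is a random vector with bounded conditional second moment and $\Phi$ is a smooth submersion. Suppose that $r$ is Hölder of order $\beta$, while the conditional mean and the unknown positive design density are only Hölder of a common order $\alpha\in(0,\beta]$. We prove that there are exactly two cases. If the level sets of $\Phi$ are flat, as in relative regression, the pointwise minimax rate is $n^{-\beta/(2\beta+d)}$. If one level set is curved at one interior point of the model, it is
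$$n^{-\beta/(2\beta+d)}+n^{-4\alpha\beta/(4\alpha\beta+2\alpha d+\beta d)}.$$
We also obtain the uniform rates, with their exact logarithmic factors. Among real targets of this form, those that can be estimated uniformly without any smoothness of the moments are exactly the minimizers of an expected loss.

**Keywords**— Riemannian manifolds, Relative regression, Minimax rates, Nuisance smoothness, Second fundamental form, U-statistics.

# 1 Introduction

Many regression targets are obtained by combining several conditional expectations. Variances, correlations, odds ratios and mean directions are examples. The usual procedure smooths each expectation and then combines the results. The resulting guarantee is set by the roughest ingredient, even when the target is much smoother.

For covariates on a Riemannian manifold, [Pelletier, 2005, Pelletier, 2006] introduced kernel estimators of a density and of a conditional mean. [Bae and Polonik, 2026] give finite sample uniform bounds for kernel smoothers on manifolds. For a positive response, [Park and Stefanski, 1998] showed that the mean squared relative error is minimized by
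$$r(p)=\frac{\mathbb E[Y^{-1}\mid X=p]}{\mathbb E[Y^{-2}\mid X=p]},\tag{1}$$
and [Jones et al., 2008] estimated this ratio by kernels. [Khardani and Samir, 2020] carried the method to manifolds. They state the uniform rate $(\log n/n)^{2/(d+4)}$ when the numerator, the denominator and the design density all have two derivatives. Is the smoothness of these ingredients needed? For which targets can it be dropped, and what does its absence cost for the others?

The benchmark is the rate $n^{-\beta/(2\beta+d)}$ of [Stone, 1980, Stone, 1982]. Departures from it have been worked out one target at a time. [Hall and Carroll, 1989] and [Wang et al., 2008] studied how a rough mean affects the estimation of a variance function. [Shen et al., 2020] found the pointwise minimax rate for that problem with a random design on the line. [Kennedy et al., 2024] found the pointwise minimax rate for the conditional average treatment effect, with an upper bound that requires the covariate distribution to be estimated accurately enough. These last two papers are the closest to ours, and both arrive at the second exponent in the abstract.

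In this paper we solve the problem for every smooth submersion $\Phi$ of finitely many conditional moments, real or vector valued, when the moments and the design density share one Hölder exponent. The rate depends on $\Phi$ only through whether the second fundamental form of its level sets vanishes. Thus the exponent found for variances and treatment effects governs every curved target, and no third rate occurs. The relative regression function is flat, whereas the minimal relative error that it achieves is curved.

The two closest results are not contained in ours in full: [Shen et al., 2020] need no smoothness of the design, and [Kennedy et al., 2024] allow two different nuisance exponents. Our estimators also use the values of $\alpha$ and $\beta$.

Several tools are borrowed. The corrections by U-statistics come from the theory of integral functionals [Bickel and Ritov, 1988, Birgé and Massart, 1995, Robins et al., 2008]. The treatment of the cubic term at several resolutions follows [Kerkyacharian and Picard, 1996, Tchetgen et al., 2008]. Local estimating equations appear in [Carroll et al., 1998], and medians of independent estimates in [Nemirovsky and Yudin, 1983]. Splitting the design into sparse clusters for a lower bound is an idea used by [Shen et al., 2020]. To reach an arbitrary $\Phi$, we construct a smooth random field that moves along the level sets and has an exactly constant mean. To obtain the sharp logarithm under a second moment condition, we take a median over spatially disjoint kernels.

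Section 2 gives the geometric notions and the estimators, and Section 3 the assumptions and results. Section 4 applies them to particular targets. Section 5 contains the proofs.

# 2 Preliminaries and estimators

## 2.1 Geometric background

Let $\mathcal M$ be a smooth compact Riemannian manifold without boundary, of dimension $d\ge1$. Fix $0<\rho<\mathrm{inj}(\mathcal M)$. An orthonormal frame at $p$ and the map $\exp_p$ identify the Euclidean ball $B(\rho)$ with a neighbourhood of $p$. We keep the same symbol for a function and for its expression in these normal coordinates. The Riemannian volume has a density $\theta_p$ on $B(\rho)$. It is bounded away from zero and has bounded derivatives of each order, uniformly in $p$ and the frame.

For $s>0$, the Hölder norm of order $s$ on $B(\rho)$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last ones. Let $\|u\|_s$ be the supremum of this norm over all normal charts, and let $\|u\|_0=\sup|u|$. If $u$ is smooth and supported in $B(\rho/2)$ in one chart, and $\delta\le1$, interpolation gives
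$$|D^iu|\le A\delta^{-i}\ \ (0\le i\le\lceil s\rceil)\quad\Longrightarrow\quad\|u\|_s\le CA\delta^{-s}.\tag{2}$$

The curvature that decides the rate lives in the space of moments. Let $U\subset\mathbb R^k$ be open and convex, and let $\Phi:U\to\mathbb R^q$ be $C^\infty$. A point $m\in U$ is *regular* if $D\Phi(m)$ is onto. A regular point is *curved* if, for some $e\in\mathbb R^k$,
$$D\Phi(m)e=0,\qquad D^2\Phi(m)[e,e]\ne0.\tag{3}$$
Equivalently, the level set through $m$ has a nonzero second fundamental form at $m$. We call $\Phi$ *flat* if all points of $U$ are regular and none is curved. Every submersion is flat or has a curved point.

## 2.2 Model and the estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathcal M$ has density $f$. Let $W\in\mathbb R^k$ be a fixed measurable function of $Y$, with range $\mathcal W$. Put
$$m(p)=\mathbb E[W\mid X=p],\qquad r(p)=\Phi(m(p)).$$
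We suppose that $m$ takes values in a compact set $\Theta\subset U$. In (1), $W=(Y^{-1},Y^{-2})$ and $\Phi(m)=m_1/m_2$.

Both estimators work in normal coordinates at $p$ and ignore observations outside the chart. They depend on an accuracy $\varepsilon\in(0,1)$ and an integer $b\ge1$, to be chosen in Section 5. Set $h=\varepsilon^{1/\beta}$ and $D=\lceil\beta\rceil-1$. Each construction produces $b^d$ preliminary estimates $\hat r_j(p)$. The final estimate is their coordinatewise median, projected on a fixed ball containing $\Phi(\Theta)$.

**The general estimator** ($\alpha>0$). Put $\bar W=(1,W)$ and $g=\theta_pf\cdot(1,m)$. Choose a smooth compactly supported map $G:\mathbb R^{1+k}\to\mathbb R^q$ such that $G(z,zm)=\Phi(m)$ for $m\in\Theta$ and for $z$ in a compact subinterval of $(0,\infty)$ containing all values of $\theta_pf$ allowed in Section 3. Then $r=G(g)$.

Let $K$ be a bounded kernel supported in $B(1)$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. Write $K_\delta=\delta^{-d}K(\cdot/\delta)$, and let $K_0$ be the Dirac mass. Define
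$$\delta_0=(n\sqrt\varepsilon)^{-1/d},\quad\delta_1=n^{-1/d},\quad\delta_3=\min\{\delta_1,\varepsilon^{1/(2\alpha)}\},\quad\delta_2=\sqrt{\delta_1\delta_3},\quad\delta_4=0,$$
and $g_i=K_{\delta_i}*g$. Thus $\delta_0\ge\dots\ge\delta_4$ and $g_4=g$.

Draw an independent Poisson variable $N$ with mean $n/2$. If $N>n$, return a fixed value. Otherwise assign the first $N$ observations independently and uniformly to six groups, and put $\nu=n/12$. Each of the first five groups gives a kernel estimate $\nu^{-1}\sum_i\bar W_iK_{\delta_0}(x-X_i)$ of $g(x)$. Let $\hat g(x)$ be their coordinatewise median.

Put
$$u=g-\hat g,\qquad u_1=g_1-\hat g,\qquad u_2=g_2-g_1,\qquad v_i=g-g_i.$$
With products denoting symmetric tensor products, define the pruned Taylor expansion
$$F=G(\hat g)+DG(\hat g)[u]+\tfrac12D^2G(\hat g)[u^2-v_3^2]+\tfrac16D^3G(\hat g)\big[u^3-3u_1v_3^2-3u_2v_2^2-v_2^3\big].\tag{4}$$
Since $u=u_1+v_1$ and $v_1=u_2+v_2$, the last two brackets equal
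$$(g_3-\hat g)(2g-\hat g-g_3)$$
and
$$u_1^3+3u_1^2v_1+3u_1(g_3-g_1)(2g-g_1-g_3)+u_2^3+3u_2^2v_2.$$
Hence $F(x)$ is a sum of a fixed number of terms
$$T(x)[g_{i_1}(x),\dots,g_{i_s}(x)],\qquad0\le s\le3,\quad1\le i_1\le\dots\le i_s\le4.\tag{5}$$
The multilinear map $T(x)$ depends only on $\hat g(x)$. It is uniformly bounded because $G$ has compact support. Moreover,
$$\text{the index 4 occurs at most once, and if }s=3\text{ then }i_1=1\text{ or }i_2\le2.\tag{6}$$

Next let $a=h/(2b)$, and let $\Lambda_z$ be the tensor Lagrange polynomials of the grid $z\in\{0,\dots,D\}^d$. For $j\in\{0,\dots,b-1\}^d$ define
$$\omega_j(x+hz)=a^{-d}\Lambda_z(-x/h)\quad\text{for }x\in2aj+[0,a]^d,$$
and $\omega_j=0$ elsewhere. The supports lie in $B(Ch)$ and are at mutual distance at least $a$. For each polynomial $P$ of degree at most $D$, interpolation gives $\sum_z\Lambda_z(-x/h)P(x+hz)=P(0)$. Therefore
$$\int\omega_jP=P(0),\qquad\int|\omega_j|\le C,\qquad\int\omega_j^2\le Ca^{-d}.\tag{7}$$

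To each term (5) associate the function of $s$ observations $\xi_l=(X_l,W_l)$ given by
$$H(\xi_1,\dots,\xi_s)=\int\omega_j(x)\,T(x)[\bar W_1,\dots,\bar W_s]\prod_{l=1}^sK_{\delta_{i_l}}(x-X_l)\,dx.\tag{8}$$
By (6), at most one factor is a Dirac mass. Sum $\nu^{-s}H$ over ordered $s$-tuples of distinct observations in the sixth group; for $s=0$, keep the integral itself. Adding over the terms (5) defines $\hat r_j(p)$.

**The estimator for flat targets.** An *estimating function* on a compact set $\Theta'\subset U$ is a map $V(t,w)=V_0(t)+V_1(t)w\in\mathbb R^q$, with $V_0,V_1$ smooth and compactly supported, such that
$$V(\Phi(m),m)=0,\qquad\langle V(t,m),\Phi(m)-t\rangle\ge c|\Phi(m)-t|^2\quad(m\in\Theta',\ t\in I).\tag{9}$$
Here $c>0$, and $I\subset\mathbb R^q$ is a compact set containing $\Phi(\Theta')$ in its interior.

Split the sample into $b^d$ blocks of size $n'=\lfloor n/b^d\rfloor$. Let $\mathcal P_I$ be the compact set of polynomial maps of degree at most $D$ that send $B(1)$ into $I$. Let $e_D(x)$ be the vector of monomials of degree at most $D$. In block $j$, take a measurable minimizer $\hat P\in\mathcal P_I$ of the norm of
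$$\hat\Psi(P)=\frac1{n'h^d}\sum_{i:\,|X_i|\le h}V\big(P(X_i/h),W_i\big)\otimes e_D(X_i/h),\tag{10}$$
and put $\hat r_j(p)=\hat P(0)$. The choice of $V$ is specified in Section 5.

# 3 Assumptions and main results

Fix $\beta>0$, $0\le\alpha\le\beta$ and $L\ge1$. The positive constants $c,C$ may depend on these numbers and on $\mathcal M,\mathcal W,\Phi,\Theta,K$. They do not depend on $n$, $p$ or the law of $(X,Y)$.

**Assumption H1.** The set $U$ is contained in the convex hull of $\mathcal W$. The compact set $\Theta\subset U$ has nonempty interior, and $m(\mathcal M)\subset\Theta$.

**Assumption H2.** $L^{-1}\le f\le L$ and $\mathbb E[|W|^2\mid X]\le L$.

**Assumption H3.** $\|f\|_\alpha\le L$ and $\|m\|_\alpha\le L$.

**Assumption H4.** $\|r\|_\beta\le L$.

## Discussion of the assumptions

The inclusion of $U$ in the convex hull and the interior of $\Theta$ are used only for lower bounds. Assumption H2 permits heavy tails. When $\alpha=0$, H3 imposes no smoothness at all. The restriction $\alpha\le\beta$ is natural, because $r$ is automatically as smooth as $m$.

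Define the minimax risks
$$R_n(p)=\inf_{\hat r}\sup\mathbb E|\hat r(p)-r(p)|,\qquad R_n^\infty=\inf_{\hat r}\sup\mathbb E\sup_{p\in\mathcal M}|\hat r(p)-r(p)|,$$
where the unmarked suprema run over all laws satisfying H1–H4. Randomized estimators are allowed, which does not change these risks since the losses are convex. Put
$$\gamma=\frac{4\alpha\beta}{4\alpha\beta+2\alpha d+\beta d}.$$

**Theorem 3.1** *Under H1–H4, for all sufficiently large $L$ and every $p\in\mathcal M$, the following hold as $n\to\infty$.*

*(i) Suppose that $\Phi$ is flat, and that $\alpha>0$ or $q=1$. Then*
$$R_n(p)\asymp n^{-\beta/(2\beta+d)},\qquad R_n^\infty\asymp\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}.$$

*(ii) Suppose that the interior of $\Theta$ contains a curved point. Then*
$$R_n(p)\asymp n^{-\beta/(2\beta+d)}+n^{-\gamma},\qquad R_n^\infty\asymp\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}+\Big(\frac{\sqrt{\log n}}n\Big)^{\gamma}.$$

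*The upper bounds hold for every $L$. The lower bounds hold already when $X$ is known to be uniform and $Y$ takes finitely many values.*

In part (ii), $\Phi$ may have critical points elsewhere. A curved target has the classical rate exactly when
$$\alpha\ge\frac{\beta d}{4\beta+2d}.$$

**Corollary 3.2** *In either case of Theorem 3.1, there are estimators for which $\sup_p|\hat r(p)-r(p)|$ is almost surely of at most the order displayed for $R_n^\infty$, under every law satisfying H1–H4.*

**Corollary 3.3** *Let $\Phi:U\to\mathbb R$ be a submersion, with $U$ as in H1. Fix $\beta>0$ and $p$, and take $\alpha=0$. The following are equivalent.*

*(a) $\Phi$ is flat.*

*(b) For every compact $\Theta\subset U$, there are an interval $I$ and a loss $S(t,w)$, affine in $w$, such that $\Phi(\mathbb EW)$ is the unique minimizer of $\mathbb ES(t,W)$ on $I$ whenever $\mathbb EW\in\Theta$.*

*(c) $R_n(p)=O(n^{-\beta/(2\beta+d)})$ for all $\Theta$ and $L$.*

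*(d) $R_n(p)\to0$ for all $\Theta$ and $L$.*

The equivalence of (a) and (b) is a smooth version of a known principle of elicitation [Osband, 1985, Steinwart et al., 2014]. The contribution here is their equivalence with (c) and (d).

# 4 Applications

## 4.1 Relative regression

The map $\Phi(m)=m_1/m_2$ is flat on $\{m_2>0\}$. Suppose only that
$$L^{-1}\le f\le L,\qquad\mathbb E[Y^{-2}\mid X]\ge L^{-1},\qquad\mathbb E[Y^{-4}\mid X]\le L,\qquad\|r\|_\beta\le L.$$
The upper bounds of Theorem 3.1(i) and Corollary 3.2 then apply, with $V(t,w)=w_1-tw_2$ cut off for large $t$. The matching lower bound follows by taking $U=\{m_1>0,\ m_2>m_1^2\}$. For $\beta=2$, the rate stated by [Khardani and Samir, 2020] is therefore optimal, and it is attainable even when the inverse moments and the design density are discontinuous. The least product relative error predictor $(\mathbb E[Y\mid X]/\mathbb E[Y^{-1}\mid X])^{1/2}$, for the criterion of [Chen et al., 2016], is flat as well.

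The minimal conditional mean squared relative error is $\Phi(m)=1-m_1^2/m_2$. For $e=(m_1,2m_2)$ we have $D\Phi(m)e=0$ and $D^2\Phi(m)[e,e]=-2m_1^2/m_2$, so this target is curved. On $\mathbb S^2$, with $\beta=2$ and $\alpha=1/4$, the best predictor has pointwise rate $n^{-1/3}$. Its conditional relative error, assumed equally smooth, has rate $n^{-2/7}$.

## 4.2 Other targets

**Covariances.** For a vector response with mean $\mu$ and second moment matrix $M$, let $\Phi=\phi(\Sigma)$, where $\Sigma=M-\mu\mu^\top$. Along the line with direction $e=(v,\mu v^\top+v\mu^\top)$, the covariance is $\Sigma-s^2vv^\top$. Hence $D\Phi\,e=0$ and $D^2\Phi[e,e]=-2D\phi(\Sigma)[vv^\top]$. The matrices $vv^\top$ span the symmetric matrices, so every regular point is curved. Part (ii) thus gives the rates for conditional variances, correlations, partial correlations and simple eigenvalues.

**Treatment contrasts.** For a binary treatment $A$ and a binary outcome $Y$, take $W=(A,AY,(1-A)Y)$. Then $m=(\pi,\pi\mu_1,(1-\pi)\mu_0)$. Let $\Phi=\phi(\mu_1,\mu_0)$, with both partial derivatives $\phi_1,\phi_0$ nonzero. Along a line in $m$ on which $(\pi,\mu_1,\mu_0)$ has initial velocity $(z,\phi_0,-\phi_1)$, the first derivative of $\Phi$ vanishes. The second is
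$$D^2\phi\big[(\phi_0,-\phi_1)^2\big]-\frac{2z\phi_0\phi_1}{\pi(1-\pi)},$$
which is nonzero for some $z$. The conditional risk difference, risk ratio and odds ratio therefore all have the rates in part (ii).

**Directions.** For a response on a sphere, consider the mean direction $m/|m|$ on an open half ball, read in a chart. Its level sets are radial segments, so part (i) applies for every $\alpha>0$.

# 5 Proofs and auxiliary results

Throughout, $n$ is sufficiently large. For pointwise estimation take $\lambda=b=1$. For uniform estimation take
$$\lambda=\log n,\qquad b=\lceil(A_0\log n)^{1/d}\rceil,\qquad A_0=8\big(2+d/(\beta\wedge1)\big).$$
In both cases $b^d\asymp\lambda$. Put
$$s_n=(\lambda/n)^{\beta/(2\beta+d)},\qquad c_n=(\sqrt\lambda/n)^\gamma.$$
In Lemmas 1 and 2, the sample is extended to an infinite independent sequence and the general estimator is computed even if $N>n$. Its six groups are then independent Poisson processes, with intensity $\nu$ times the law of $(X,W)$.

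**Lemma 1** *Assume H1–H4 and $\alpha>0$, and let $\varepsilon=\max\{s_n,c_n\}$. Then $\mathbb E\big|\int\omega_jF-r(p)\big|\le C\varepsilon$.*

**Lemma 2** *Under the same conditions, the estimates $\hat r_j(p)$ are independent, and $\mathbb E\big|\hat r_j(p)-\int\omega_jF\big|^2\le C\varepsilon^2$.*

**Lemma 3** *If $\Phi$ is flat, every point of $U$ is the centre of a closed ball that admits an estimating function. If also $q=1$, every compact subset of $U$ admits one.*

**Lemma 4** *Assume H2 and H4, and let $\varepsilon=s_n$. If $V$ is an estimating function on $\Theta'$ and $m(B(h))\subset\Theta'$, the estimate defined by (10) satisfies $\mathbb E|\hat P(0)-r(p)|\le C\varepsilon$.*

**Lemma 5** *Let $m_0$ be interior to the convex hull of $\mathcal W$. There are $\sigma_0,c_0>0$ and laws $\pi_m$ with mean $m$, defined for $|m-m_0|\le\sigma_0$ on a fixed finite subset of $\mathcal W$, with the following property.*

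*Let $m(\cdot)$ be a random continuous field with $|m-m_0|\le\sigma\le\sigma_0$, equal to $m_0$ outside a fixed Borel subset $A$ of a normal chart. Draw the field once, then draw $n$ independent observations with $X$ uniform and $W\mid X\sim\pi_{m(X)}$. Let $Q$ be the law of the sample, and $Q_0$ its law when $m\equiv m_0$.*

*(i) If the field is deterministic, $\mathrm{KL}(Q,Q_0)\le Cn\sigma^2|A|$.*

*(ii) Suppose that $\mathbb Em(x)=m_0$ for all $x$, and that the restrictions of the field to sets at mutual $\ell^\infty$ distance at least $2\delta$ are independent. If $n\delta^d\le c_0$, then $\mathrm{KL}(Q,Q_0)\le Cn^2\delta^d\sigma^4|A|$.*

**Proof of Theorem 3.1.**

*Upper bounds.* We first obtain $b^d$ independent estimates with
$$\mathbb E|\hat r_j(p)-r(p)|\le C_1\varepsilon.\tag{11}$$
In case (ii) with $\alpha>0$, this follows from Lemmas 1 and 2. The event $N>n$ has probability at most $e^{-cn}$ and is negligible, since the final estimate is bounded. In case (ii) with $\alpha=0$, the asserted upper bounds are trivial. In case (i) with $q=1$, use Lemmas 3 and 4 with $\Theta'=\Theta$.

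Consider case (i) with $\alpha>0$. By Lemma 3, finitely many open balls $B(\mu_l,\rho_l)$ cover $\Theta$, with an estimating function $V^{(l)}$ on each closed ball $\bar B(\mu_l,3\rho_l)$. Let $\rho_*=\min_l\rho_l$. In each block, let $\tilde m$ be the average of the $W_i$ with $|X_i|\le h$. Use the first $l$ for which $\tilde m\in B(\mu_l,2\rho_l)$, and return a fixed value if there is none or the window is empty.

By H3, $|m-m(p)|\le\rho_*/4$ on $B(h)$. Chebyshev's inequality, applied to the number of points in the window and then to their average, gives
$$\mathbb P\big(|\tilde m-m(p)|\ge\rho_*/2\big)\le C/(n'h^d)\le C\varepsilon^2.$$
Outside this event an index is selected, and it satisfies $m(B(h))\subset\bar B(\mu_l,3\rho_l)$. The error is then at most the sum of the errors over the nonrandom set of indices with this property. Lemma 4 gives (11).

With $b=1$, (11) is the pointwise bound. For the uniform bound, each $\hat r_j(p)$ is within $4C_1\varepsilon$ of $r(p)$ with probability at least $3/4$. By Hoeffding's inequality, their median is within $4\sqrt q\,C_1\varepsilon$ except with probability $e^{-b^d/8}$. Compute the estimate on a net of mesh $n^{-1/(\beta\wedge1)}$ with at most $Cn^{d/(\beta\wedge1)}$ points, and extend it by a nearest net point. The extension adds an error of at most $C/n$. By the choice of $A_0$,
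$$\mathbb P\Big(\sup_p|\hat r(p)-r(p)|>C\varepsilon\Big)\le Cn^{-2}.\tag{12}$$
Boundedness gives the bound in expectation.

*Lower bounds: preparation.* We use [Tsybakov, 2009, Theorems 2.2 and 2.5] in the following form. Suppose that laws $Q_0,\dots,Q_J$ have targets at mutual distance at least $2\Delta$. Suppose also that $J=1$ and $\mathrm{KL}(Q_1,Q_0)\le1$, or that $J\ge2$ and $\max_j\mathrm{KL}(Q_j,Q_0)\le(\log J)/10$. Then every estimator has expected error at least $c\Delta$ under one of these laws. A mixture of laws in the model with one common target may serve as $Q_j$.

Let $m_0$ be a regular interior point of $\Theta$, and let $t_0=\Phi(m_0)$. In case (ii), choose $m_0$ and $e$ as in (3). In case (i), take $e=0$. Let $E$ be a right inverse of $D\Phi(m_0)$. The implicit function theorem gives a smooth map $Z(t,y)\in\mathbb R^q$ near $(t_0,0)\in\mathbb R^q\times\mathbb R$, vanishing at that point, such that
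$$\Gamma(t,y)=m_0+ye+EZ(t,y)\qquad\text{satisfies}\qquad\Phi(\Gamma(t,y))=t.$$
Differentiating at $(t_0,0)$ gives
$$\partial_tZ=\mathrm{Id},\qquad\partial_yZ=0,\qquad\partial_y^2Z=-D^2\Phi(m_0)[e,e].\tag{13}$$

Use a uniform design and the laws of Lemma 5, choosing one value of $Y$ for each value of $W$. Take $L$ large enough that H2 holds and that H3 and H4 hold whenever $\|m-m_0\|_\alpha\le1$ and $\|r-t_0\|_\beta\le1$.

Let $\varphi:\mathbb R^d\to[0,1]$ be smooth and supported in $B(1)$, with $\varphi(0)=1$. In the chart at $p$, put $\varphi_j(x)=\varphi((x-x_j)/h)$. For the pointwise risk take $J=1$ and $x_1=0$. For the uniform risk take $J\asymp h^{-d}$ functions with disjoint supports in $B(\rho/2)$. For $h=s_n^{1/\beta}$, and for $h=c_n^{1/\beta}$ with $\alpha>0$, we then have $\log J\asymp\log n$. Below, $\eta>0$ is a small constant.

*The term $s_n$.* Let $\varepsilon=s_n$ and $h=\varepsilon^{1/\beta}$, and fix a unit vector $v\in\mathbb R^q$. Set
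$$m_j=\Gamma(t_0+\eta\varepsilon\varphi_jv,\,0).$$
By (2) and $\alpha\le\beta$, these laws satisfy H1–H4 for small $\eta$. Their targets, together with the constant $t_0$, are separated by $\eta\varepsilon$. Lemma 5(i) gives
$$\mathrm{KL}(Q_j,Q_0)\le C\eta^2nh^d\varepsilon^2=C\eta^2\lambda.$$
For small $\eta$, the risk is therefore at least $cs_n$.

*The term $c_n$ in case (ii).* By (13) and the implicit function theorem, the equation
$$\int_0^{2\pi}Z\big(\tau(s),s\cos\vartheta\big)\,d\vartheta=0,\qquad\tau(0)=t_0,\tag{14}$$
defines a smooth even function $\tau$ near zero, and
$$\tau(s)=t_0+\tfrac14s^2D^2\Phi(m_0)[e,e]+O(s^4).\tag{15}$$

Let $\chi$ be smooth, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Let $(\vartheta_z)_{z\in\mathbb Z^d}$ be independent and uniform on $[0,2\pi]$, and put
$$\zeta(x)=\cos\Big(\sum_z\vartheta_z\,\chi(x-z)\Big).$$
Each derivative of $\zeta$ has a deterministic bound. Its restrictions to sets at mutual $\ell^\infty$ distance at least 2 are independent. At every $x$, some coefficient $\chi(x-z)$ equals one, so the phase is exactly uniform modulo $2\pi$.

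For small $\sigma$ and $0<\delta\le h\le1$, define
$$m_j(x)=\Gamma\Big(\tau\big(\sigma\varphi_j(x)\big),\ \sigma\varphi_j(x)\,\zeta(x/\delta)\Big).$$
The target $r_j=\Phi(m_j)=\tau(\sigma\varphi_j)$ is not random. By (14) and the uniformity of the phase, $\mathbb Em_j(x)=m_0$ at every $x$.

The derivatives of order $i\ge0$ of $m_j-m_0$ are $O(\sigma\delta^{-i})$. Since $\tau'(0)=0$, those of $r_j-t_0$ are $O(\sigma^2h^{-i})$. Thus (2) and Lemma 5(ii) give
$$\|m_j-m_0\|_\alpha\le C\sigma\delta^{-\alpha},\qquad\|r_j-t_0\|_\beta\le C\sigma^2h^{-\beta},\qquad\mathrm{KL}(Q_j,Q_0)\le Cn^2h^d\delta^d\sigma^4,\tag{16}$$
provided that $n\delta^d\le c_0$. By (3) and (15), the targets are separated by at least $c\sigma^2$.

Suppose that $\alpha>0$. We may assume that $\varepsilon:=c_n\ge s_n$, since otherwise the previous bound suffices. With $h=\varepsilon^{1/\beta}$, we have
$$n^2h^d\varepsilon^{d/(2\alpha)}\varepsilon^2=\lambda,\qquad nh^d\varepsilon^2\ge\lambda.$$
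Hence $n\varepsilon^{d/(2\alpha)}\le1\le nh^d$. Take $\delta=(c_0\wedge1)^{1/d}\varepsilon^{1/(2\alpha)}$ and $\sigma=\eta\sqrt\varepsilon$. Then $\delta\le h$ and $n\delta^d\le c_0$. For small $\eta$, (16) shows that every realization satisfies H1–H4 and that $\mathrm{KL}(Q_j,Q_0)\le C\eta^4\lambda$. The risk is therefore at least $c\,c_n$.

If $\alpha=0$, take $J=1$, fix $h$ and then a small $\sigma$, and choose $\delta$ with $n^2\delta^d\to0$. By (16), the pointwise risk is bounded below by a positive constant, and so is the uniform risk. ∎

**Proof of Corollary 3.2.** Apply the Borel–Cantelli lemma to (12). In case (ii) with $\alpha=0$, a constant estimator suffices. ∎

**Proof of Corollary 3.3.** Theorem 3.1(i) gives (a)⇒(c), and (c)⇒(d) is clear. If $\Phi$ is not flat, take $\Theta$ around a curved point. Theorem 3.1(ii), with $\gamma=0$, shows that (d) fails.

Under (a), take $V$ from Lemma 3 and put $S(t,w)=-\int_0^tV(s,w)\,ds$. By (9), $\partial_tS(t,m)$ has the sign of $t-\Phi(m)$ on $I$, which gives (b). Under (b), take $\Theta$ to be a segment whose endpoints have the same value of $\Phi$. That value minimizes $S(\cdot,m)$ along the whole segment. The level sets are thus convex, and a convex submanifold has zero second fundamental form. ∎

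## 5.1 Appendix

We first record the consequences of $\varepsilon=\max\{s_n,c_n\}$ used in Lemmas 1 and 2. This choice gives
$$\frac\lambda{nh^d}\le\varepsilon^2,\qquad\frac\lambda{n^2h^d\varepsilon^{d/(2\alpha)}}\le\varepsilon^2.$$
The second inequality implies $n^{-1}\le\varepsilon^{1+d/(4\alpha)}$. Since $a^d\asymp h^d/\lambda$, it follows that
$$\frac1{na^d}\le\frac1{n^2a^d\delta_3^d}\le C\varepsilon^2,\qquad\delta_0^{4\alpha}\le\varepsilon,\qquad\delta_1^2\le\delta_3,\qquad(\delta_0/a)^d\le C\varepsilon^{3/2}.\tag{17}$$

**Proof of Lemma 1.** By H3, $g$ has a bounded Hölder norm of order $\alpha$. Hence $|K_\delta*g-g|\le C\delta^\alpha$ on $B(\rho/2)$ for small $\delta$. By H2 and (17), each of the five kernel estimates has mean squared error at most
$$C\big(\delta_0^{2\alpha}+(n\delta_0^d)^{-1}\big)\le C\sqrt\varepsilon.$$
A coordinate of their median has error greater than $z\varepsilon^{1/4}$ only if at least three of the five estimates do. This has probability at most $Cz^{-6}$. Integrating the tail gives $\mathbb E|u(x)|^4\le C\varepsilon$.

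The derivatives of $G$ are bounded, and $u_1$ is bounded wherever $D^3G(\hat g)\ne0$. Taylor's formula and (4) therefore give
$$|F-G(g)|\le C\big(|u|^4+|v_3|^2+|u_2||v_2|^2+|v_2|^3\big)\le C\big(|u|^4+\delta_3^{2\alpha}+\delta_1^\alpha\delta_2^{2\alpha}\big).$$
By (17),
$$\delta_1^\alpha\delta_2^{2\alpha}=\delta_1^{2\alpha}\delta_3^\alpha\le\delta_3^{2\alpha}\le\varepsilon.$$
Thus $\mathbb E|F(x)-r(x)|\le C\varepsilon$. Finally, (7) and H4 give $|\int\omega_jr-r(p)|\le Ch^\beta=C\varepsilon$, and $\int|\omega_j|\le C$ completes the proof. ∎

**Proof of Lemma 2.** The estimate $\hat r_j(p)$, including the values of $\hat g$ that it uses, depends only on observations within $\delta_0$ of the support of $\omega_j$. By (17), $2\delta_0<a$, so these regions are disjoint. Independence follows from the Poisson property.

Condition on the first five groups. Fix a term (5), and let $\mathcal U=\nu^{-s}\sum H$ be the corresponding statistic. By the multivariate Mecke formula [Last and Penrose, 2017, Chapter 4], the expected sum over distinct $s$-tuples is the integral against the $s$-th power of the intensity. Therefore
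$$\mathbb E\,\mathcal U=\int\omega_j\,T[g_{i_1},\dots,g_{i_s}].$$
Adding over the terms shows that $\hat r_j(p)$ has conditional mean $\int\omega_jF$.

For $S\subset\{1,\dots,s\}$, let $H_S$ be obtained from $H$ by integrating out the observations with index outside $S$. Expand $|\mathcal U|^2$ according to the observations shared by the two tuples, and apply the same formula. Tuples with no shared observation contribute $|\mathbb E\,\mathcal U|^2$. The Cauchy–Schwarz inequality bounds the remaining terms and gives
$$\mathbb E|\mathcal U-\mathbb E\,\mathcal U|^2\le C\sum_{S\ne\emptyset}\nu^{-|S|}\,\mathbb E|H_S|^2.\tag{18}$$

Since the $g_i$ are bounded,
$$|H_S|\le C\prod_{l\in S}|\bar W_l|\int|\omega_j(x)|\prod_{l\in S}|K_{\delta_{i_l}}|(x-X_l)\,dx.$$
Let $l^*=\max S$. By (6), only this factor can be a Dirac mass. Apply Cauchy–Schwarz with respect to the measure $|K_{\delta_{i_{l^*}}}|(x-X_{l^*})\,dx$, whose mass is bounded, and then integrate over the observations. By H2 and (7),
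$$\mathbb E|H_S|^2\le Ca^{-d}\prod_{l\in S\setminus\{l^*\}}\delta_{i_l}^{-d}.$$
Using (6) again, the right side of (18) is at most
$$\frac C{a^d}\Big(\frac1n+\frac1{n^2\delta_3^d}+\frac1{n^3\delta_1^d\delta_3^d}+\frac1{n^3\delta_2^{2d}}\Big).$$
The last three fractions are equal, because $n\delta_1^d=1$ and $\delta_2^2=\delta_1\delta_3$. By (17), the bound is at most $C\varepsilon^2$. Summing over the finitely many terms proves the lemma. ∎

**Proof of Lemma 3.** The connected component through $m$ of a level set has zero second fundamental form, so its tangent space is constant. It is therefore an open subset of the slice $(m+\ker D\Phi(m))\cap U$. It is also closed in this slice, which is convex. Hence it equals the slice.

Fix $m_0\in U$, and let $\kappa$ be a smooth local section, with $\Phi(\kappa(t))=t$ and $\kappa(\Phi(m_0))=m_0$. Put
$$V(t,w)=D\Phi(\kappa(t))\,(w-\kappa(t)).\tag{19}$$
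For $m$ near $m_0$, the local normal form of a submersion shows that $m$ and $\kappa(\Phi(m))$ lie in the same component of a level set. Thus $V(\Phi(m),m)=0$. Also $\partial_tV=-\mathrm{Id}$ at $(\Phi(m_0),m_0)$. By continuity, (9) holds with $c=1/2$ on suitable small closed balls $I$ and $\Theta'$. A cutoff in $t$ gives compact support.

Now let $q=1$. If the derivative of $\Phi$ along a segment vanishes at one point, the segment lies in a slice and $\Phi$ is constant on it. With Rolle's theorem, this gives
$$\Phi(m')=\Phi(m)\iff D\Phi(m)(m'-m)=0.\tag{20}$$
Let $\Theta'\subset U$ be compact. Since $\Phi$ is an open map, there are $m_-,m_+\in U$ with $\Phi(\Theta')\subset I_0:=(\Phi(m_-),\Phi(m_+))$. The derivative of $\Phi$ along the segment joining them never vanishes. This segment therefore provides a smooth section $\kappa$ on all of $I_0$.

Define $V$ by (19). By (20), $V(t,m)=0$ exactly when $t=\Phi(m)$. The quotient
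$$\Omega(t,m)=\frac{V(t,m)}{\Phi(m)-t}$$
extends continuously to $I_0\times U$, with value $-\partial_tV$ at $t=\Phi(m)$. Differentiating $V(\Phi(m),m)=0$ gives $\Omega(t,m)D\Phi(m)=D\Phi(\kappa(t))$ at those points. Thus $\Omega$ never vanishes, and $\Omega(t,\kappa(t))=1$. By connectedness, $\Omega>0$. Compactness now gives (9) for any compact interval $I\subset I_0$ containing $\Phi(\Theta')$ in its interior. A cutoff in $t$ again finishes the proof. ∎

**Proof of Lemma 4.** Let $\Psi=\mathbb E\hat\Psi$ and $\Delta=\sup_{\mathcal P_I}|\hat\Psi-\Psi|$. Regard $\hat\Psi-\Psi$ as a smooth function of the coefficients of $P$, on a fixed ball containing $\mathcal P_I$. Each partial derivative is a centred average with second moment at most $C/(n'h^d)$, by H2. The Sobolev embedding on this finite dimensional ball gives
$$\mathbb E\Delta^2\le C/(n'h^d)\le C\varepsilon^2.$$

Let $P_*$ be the Taylor polynomial of degree $D$ of $x\mapsto r(hx)$ at zero. On $B(1)$, we have $|P_*(x)-r(hx)|\le Ch^\beta$. Thus $P_*\in\mathcal P_I$ for large $n$. Since $|V(t,m)|\le C|\Phi(m)-t|$ for $m\in\Theta'$, we also have $|\Psi(P_*)|\le Ch^\beta$. The definition of $\hat P$ now yields
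$$|\Psi(\hat P)|\le2\Delta+Ch^\beta.$$

For $P\in\mathcal P_I$, pair $\Psi(P)$ with the coefficients of $P_*-P$. Writing $\|\cdot\|$ for the norm of $L^2(B(1))$, we get from (9) and H2
$$C|\Psi(P)|\,\|P_*-P\|\ \ge\int_{B(1)}\big\langle V(P(x),m(hx)),\,P_*(x)-P(x)\big\rangle\,(\theta_pf)(hx)\,dx\ \ge\ c\|P_*-P\|^2-Ch^{2\beta}.$$
Hence $\|\hat P-P_*\|\le C(\Delta+h^\beta)$. All norms on the polynomial space are equivalent and $P_*(0)=r(p)$, which proves the lemma. ∎

**Proof of Lemma 5.** The point $m_0$ is interior to the convex hull of a finite subset of $\mathcal W$. On that subset there is a strictly positive law $\pi_{m_0}$ with mean $m_0$. Its covariance $\Sigma$ is invertible. Put
$$\pi_m(w)=\pi_{m_0}(w)\big(1+\langle\Sigma^{-1}(w-m_0),m-m_0\rangle\big),\qquad\sigma_0^{-1}=\max_w|\Sigma^{-1}(w-m_0)|.$$
For $|m-m_0|\le\sigma_0$, this is a probability law with mean $m$. Its $\chi^2$ divergence from $\pi_{m_0}$ is at most $|m-m_0|^2/\sigma_0^2$. Since $\mathrm{KL}\le\chi^2$, part (i) follows.

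For (ii), condition on the design, which has the same law under $Q$ and $Q_0$. Observations outside $A$ contribute nothing. Join two design points in $A$ when their $\ell^\infty$ distance is less than $2\delta$. Under both laws, the responses in different connected components are independent. The likelihood ratio of a component $\mathcal C$ of size $s$ is
$$\mathcal L_{\mathcal C}=\mathbb E_m\prod_{i\in\mathcal C}(1+z_i),\qquad z_i=\langle\Sigma^{-1}(W_i-m_0),m(X_i)-m_0\rangle,$$
where $\mathbb E_m$ averages over the field. Here $\mathbb E_mz_i=0$ and $|z_i|\le\sigma/\sigma_0\le1$. Thus $\mathcal L_{\mathcal C}=1$ if $s=1$, and in general
$$|\mathcal L_{\mathcal C}-1|\le2^s(\sigma/\sigma_0)^2.$$
A component of size $s\ge2$ therefore contributes at most $C4^s\sigma^4$ to the divergence.

Each component contains a spanning tree. The probability that $s$ given points lie in $A$ and contain a given tree is at most $C|A|(C_2\delta^d)^{s-1}$. There are $\binom ns s^{s-2}\le(en)^s$ choices of the points and the tree. Consequently
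$$\mathrm{KL}(Q,Q_0)\le C\sigma^4|A|\sum_{s\ge2}(4en)^s(C_2\delta^d)^{s-1}\le Cn^2\delta^d\sigma^4|A|,$$
provided that $n\delta^d\le c_0:=1/(8eC_2)$. ∎

# References

[Bae and Polonik, 2026] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[Bickel and Ritov, 1988] Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

[Birgé and Massart, 1995] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, 23:11–29.

[Carroll et al., 1998] Carroll, R. J., Ruppert, D., and Welsh, A. H. (1998). Local estimating equations. *J. Amer. Statist. Assoc.*, 93:214–227.

[Chen et al., 2016] Chen, K., Lin, Y., Wang, Z., and Ying, Z. (2016). Least product relative error estimation. *J. Multivariate Anal.*, 144:91–98.

[Hall and Carroll, 1989] Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B*, 51:3–14.

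[Jones et al., 2008] Jones, M. C., Park, H., Shin, K.-I., Vines, S. K., and Jeong, S.-O. (2008). Relative error prediction via kernel regression smoothers. *J. Statist. Plann. Inference*, 138:2887–2898.

[Kennedy et al., 2024] Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52:793–816.

[Kerkyacharian and Picard, 1996] Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24:485–507.

[Khardani and Samir, 2020] Khardani, S. and Samir, C. (2020). Relative regression on Riemannian manifolds. Preprint, hal-04291438.

[Last and Penrose, 2017] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[Nemirovsky and Yudin, 1983] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

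[Osband, 1985] Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

[Park and Stefanski, 1998] Park, H. and Stefanski, L. A. (1998). Relative-error prediction. *Statist. Probab. Lett.*, 40:227–236.

[Pelletier, 2005] Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.*, 73:297–304.

[Pelletier, 2006] Pelletier, B. (2006). Non-parametric regression estimation on closed Riemannian manifolds. *J. Nonparametr. Stat.*, 18:57–67.

[Robins et al., 2008] Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

[Shen et al., 2020] Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48:3589–3618.

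[Steinwart et al., 2014] Steinwart, I., Pasin, C., Williamson, R., and Zhang, S. (2014). Elicitation and identification of properties. *Proceedings of COLT*, 482–526.

[Stone, 1980] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, 8:1348–1360.

[Stone, 1982] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053.

[Tchetgen et al., 2008] Tchetgen, E., Li, L., Robins, J., and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.*, 78:3307–3311.

[Tsybakov, 2009] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[Wang et al., 2008] Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36:646–664.
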